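\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}
\title{A Sharp Stability Criterion and Exact Decay Rates for a Variable Coefficient Wave Equation with Rough Damping of Product Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.7in}
{\bf Abstract.}
We consider the equation $u_{tt}-u_{xx}-V(x)u_{yy}+a(x,y)u_t=0$ on a rectangle with Dirichlet conditions, where $V$ is any positive $C^{1,1}$ function. The damping $a\ge0$ is a uniform limit of finite sums of products $\alpha(x)\beta(y)$ of bounded measurable functions. For example, it may be the characteristic function of any finite union of measurable product sets. We prove that the semigroup $e^{tA}$ is exponentially stable if and only if the integral of $a$ over some fixed time is bounded away from zero along almost every ray. When $V=1+x^2$ and $a\not\equiv0$ depends only on $x$, we also give two-sided bounds for $\|e^{tA}A^{-1}\|$ and show that $\|e^{tA}A^{-1}\|\log t\to d^2$, where $d$ is the distance from $x=0$ to the essential support of $a$. For a strip with $d>0$, this norm equals $d^2/(\log t+\frac12\log\log t+O(1))$. These results contain and sharpen a stability theorem of Liu, Lu and Zhang.
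\end{minipage}
\end{center}

\section{Introduction}

Let $I=(-1,1)$ and $\Omega=I\times(0,\pi)$. Given a positive function $V\in C^{1,1}([-1,1])$, put
$$
\mathbb Lu=-u_{xx}-V(x)u_{yy},\qquad D(\mathbb L)=H^2(\Omega)\cap H^1_0(\Omega).
$$
This paper is concerned with the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
u_{tt}+\mathbb Lu+a(x,y)u_t=0&\text{in }(0,\infty)\times\Omega,\\[2pt]
u=0&\text{on }(0,\infty)\times\partial\Omega,\\[2pt]
u(0)=u_0,\quad u_t(0)=u_1&\text{in }\Omega,
\end{array}\right.
\end{equation}
where $0\le a\in L^\infty(\Omega)$. Its energy obeys
$$
\frac{d}{dt}\,\frac12\int_\Omega\big(|u_t|^2+|u_x|^2+V|u_y|^2\big)=-\int_\Omega a|u_t|^2 .
$$
We say that $a$ is of \emph{product type} if it lies in the closure in $L^\infty(\Omega)$ of the span of the functions $\alpha(x)\beta(y)$, with $\alpha,\beta$ bounded and measurable. This class contains $C(\overline\Omega)$, all bounded measurable functions of one variable, and the characteristic functions of all finite unions of measurable sets $E\times F$.

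For continuous damping, exponential stability is governed by the geometric control condition (\cite{bardos,Ral69,RT}). For discontinuous damping, a ray may graze the damped region without destroying stability, as in Lebeau's example of a hemisphere and its extension to Zoll surfaces of revolution (\cite{Zhu}). Burq and G\'erard \cite{BG} introduced a generalized control condition based on averages over thin tubes. They proved that it is necessary on closed manifolds, and conjectured that it is sufficient for every bounded damping. On the flat two-dimensional torus, sufficiency is known for polygonal dampings (\cite{BG}; see \cite{Rou} for higher dimensions) and for dampings in $H^{1/2}\cap L^\infty$ (\cite{JS}). Shin \cite{Shin} characterized exponential stability on unwarped products of a circle and a closed manifold, for measurable dampings depending only on the circle variable. Without geometric control, every nontrivial bounded damping gives logarithmic decay (\cite{BM,Leb96}), and this rate can be optimal (\cite{Leb96}).

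Liu, Lu and Zhang \cite{LLZ} studied \eqref{sys} when $V=1+x^2$ and $a$ is the characteristic function of a strip $(\eta-\delta,\eta+\delta)\times(0,\pi)$. They proved exponential stability for $|\eta|\le\delta$, and decay at the optimal rate $(\log(2+t))^{-1}$ for $|\eta|>\delta$.

We decide exponential stability for every coefficient $V$ as above and every damping of product type. To state the criterion, put $Q_\theta=1-\theta^2V$. Call $\theta>0$ \emph{regular} if $Q_\theta(\pm1)\ne0$ and the zeros of $Q_\theta$ are simple. By Sard's theorem, almost every $\theta$ is regular. Given such a $\theta$, a point $x_0\in I$ with $Q_\theta(x_0)>0$, a point $y_0\in\R$ and an initial sign, the corresponding \emph{ray} solves
\begin{equation}\label{ray}
\dot x=\pm\sqrt{Q_\theta(x)},\qquad \dot y=\theta V(x),\qquad (x,y)(0)=(x_0,y_0).
\end{equation}
The sign is reversed whenever $x$ reaches an end of its component of $\{Q_\theta>0\}\cap I$. Reflections at $y=0,\pi$ are accounted for by extending $a$ to an even, $2\pi$-periodic function of $y$. Consider the condition
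\begin{equation}\label{GC}
\exists\,T,c_0>0:\qquad \int_0^Ta(x(t),y(t))\,dt\ge c_0\quad\text{for a.e. }(x_0,y_0,\theta)\text{ and both signs}.\tag{GC}
\end{equation}
It plays the role of the condition of \cite{BG}. Almost everywhere conditions of this kind are used for space-time observation sets in \cite{Xiang}.

Our main result, Theorem \ref{th-main}, is that \emph{for dampings of product type, \eqref{GC} is necessary and sufficient for exponential stability}. The factors of $a$ need no regularity, $V$ may have degenerate or infinitely many critical points, and rays may glide along the boundary. To our knowledge this is new even for $V\equiv1$. For $V=1+x^2$ and $a=a(x)$, the criterion becomes $\liminf_{r\to0}r^{-1}\int_{-r}^ra>0$, which is $|\eta|\le\delta$ for a strip. The conjecture of \cite{BG} for arbitrary bounded dampings is not settled here.

Our second result, Theorem \ref{th-rate}, sharpens the logarithmic part of \cite{LLZ}. For $V=1+x^2$ and every $a=a(x)\not\equiv0$, it bounds $\|e^{tA}A^{-1}\|$ from both sides, where $A$ is the generator, and identifies the limit of $\|e^{tA}A^{-1}\|\log t$. For a strip with $|\eta|>\delta$ it gives
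$$
\|e^{tA}A^{-1}\|=\frac{(|\eta|-\delta)^2}{\log t+\frac12\log\log t+O(1)},\qquad t\to\infty .
$$

The main difficulty is that a rough damping does not commute, even approximately, with frequency cut-offs. We use the fact that, on a quasimode, the group generated by $\partial_y^2$ can also be generated by an operator in $x$ alone. Hence only one factor of $\alpha(x)\beta(y)$ has to be smoothed at a time, and the quasimode can be localized to a narrow band of frequencies. Concentration at the scale of the uncertainty principle is excluded by boundary uniqueness theorems for holomorphic functions; compare the use of one-sided spectra in \cite{JS}. What remains is rescaled, and two conservation laws show that its limit is carried along rays. The rescaling uses a slowly varying scale in the spirit of \cite{FP}, and takes the place of the second microlocalization in \cite{BG}.

Section 2 collects the tools. Sections 3 and 4 prove the sufficiency and the necessity of \eqref{GC}, and Section 5 treats the decay rates.

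We write $\|\cdot\|$ for the $L^2$ norm, the energy norm or the operator norm, according to the context. Positive constants $c,C$ may change at each occurrence, and $f\asymp g$ means $cg\le f\le Cg$. We pass to subsequences without comment and often omit the index $k$ of a sequence.

\section{Preliminaries}

Give $\mathcal H=H_0^1(\Omega)\times L^2(\Omega)$ the norm $(\|\mathbb L^{1/2}u\|^2+\|v\|^2)^{1/2}$. The operator
$$
A(u,v)=(v,-\mathbb Lu-av),\qquad D(A)=D(\mathbb L)\times H^1_0(\Omega),
$$
is invertible and generates the contraction semigroup associated with \eqref{sys}. We use the following frequency domain criterion.

\begin{lemma}[\cite{L3}; see also \cite{Har,RTTT}]\label{hautus}
The semigroup $e^{tA}$ is exponentially stable if and only if there is $C_0$ such that
\begin{equation}\label{freq}
\|u\|^2\le C_0\Big(\omega^{-2}\|(\mathbb L-\omega^2)u\|^2+\int_\Omega a|u|^2\Big),\qquad \omega>0,\ u\in D(\mathbb L).
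\end{equation}
\end{lemma}

Let $a\ge0$ be of product type and let $\eps>0$. Then $a$ is uniformly within $\eps$ of a real function $a_\eps$ that is constant on the cells of a product of two finite measurable partitions. The set $\G=\{a_\eps>2\eps\}$ satisfies
$$
\eps\chi_\G\le a\le3\eps+\|a\|_\infty\chi_\G .
$$
So each of \eqref{GC} and \eqref{freq} passes from $a$ to $\chi_\G$ when $\eps$ is small, and always passes from $\chi_\G$ to $a$. To prove that they are equivalent, we may therefore assume that
\begin{equation}\label{G}
a=\chi_\G,\qquad \G=\bigcup_pE_p\times F_p\quad\text{(a finite disjoint union)},\qquad |E_p|,\,|F_p|>0 .
\end{equation}
When needed, each $F_p$ is extended evenly and $2\pi$-periodically.

\begin{lemma}\label{cell}
For $M,\eps>0$ there is $C$ with the following property. If $J$ is an interval of length $\ell$, $|q|\le M\ell^{-2}$ on $J$, and $E\subset J$ has measure at least $\eps\ell$, then
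$$
\ell\,\sup_J\big(|w|^2+\ell^2|w'|^2\big)\le C\Big(\int_E|w|^2+\ell^4\int_J|w''+qw|^2\Big),\qquad w\in H^2(J).
$$
\end{lemma}

\begin{proof}
By scaling, let $J=(0,1)$. If the claim fails, there are $q_k,E_k,w_k$ for which the left side is $1$ and the integrals tend to $0$. Then $w_k$ is bounded in $H^2$, so $w_k\to w\ne0$ in $C^1$. Let $q$ and $\alpha$ be weak-$*$ limits of $q_k$ and $\chi_{E_k}$. Then $w''+qw=0$, $\alpha w=0$ and $\int\alpha\ge\eps$. This is impossible, since the zeros of $w$ are isolated.
\end{proof}

We next show that \eqref{GC} survives rescaling. Here and in Section 3, $V$ is extended to $\R$ with $V,1/V,V',V''$ bounded. A \emph{frame} consists of bounded sequences $x_k\in I$, $y_k\in\R$, $r_k>0$, $\theta_k>0$ such that
\begin{equation}\label{frame}
|Q_{\theta_k}(x_k)|+Q_{\theta_k}'(x_k)^2\le Cr_k^2 .
\end{equation}
In the variables defined by $x=x_k+r_kz$ and $y=y_k+\theta_kY$, the interval $I$ becomes an interval $I_k$. We set
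$$
W_k(z)=r_k^{-2}Q_{\theta_k}(x),\quad\mu_k(z)=V(x),\quad\alpha_{p,k}(z)=\chi_{E_p}(x),\quad\beta_{p,k}(Y)=\chi_{F_p}(y).
$$
Since $W_k''$ is bounded, we may assume that the four sequences converge, that $I_k$ tends to an open interval $I_\infty$, and that
$$
W_k\to W,\quad\mu_k\to\mu\quad\text{in }C^1_\loc,\qquad\alpha_{p,k}\to\alpha_p,\quad\beta_{p,k}\to\beta_p\quad\text{weak-$*$ in }L^\infty .
$$
If $\lim r_k>0$, then $\alpha_{p,k}$ converges in $L^1_\loc$. If $\lim\theta_k>0$, then $\beta_{p,k}$ converges in $L^1_\loc$. By \eqref{frame}, \emph{at least one of these two cases occurs}.

Let $Z$ be a component of $\{W>0\}\cap I_\infty$. A \emph{limit ray} in $Z$ solves $\dot z=\pm\sqrt{W(z)}$, $\dot Y=\mu(z)$, and reverses the sign at the ends of $Z$. As $W''$ is bounded, an end $z_0$ is reached in finite time exactly when it is finite and $|W(z_0)|+|W'(z_0)|>0$. Limit rays are defined for all times.

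\begin{lemma}\label{limray}
Assume \eqref{G} and \eqref{GC}. Every limit ray of every frame satisfies
$$
\sum_p\int_0^T\alpha_p(z(t))\beta_p(Y(t))\,dt\ge c_0 .
$$
\end{lemma}

\begin{proof}
By continuity under time shifts, we may suppose $z(0)\in Z$. The data for which the inequality in \eqref{GC} holds are dense. So we can choose such rays which, in the new variables, start at $(z(0),Y(0))+o(1)$ with the given sign and solve $\dot z_k=\pm\widetilde W_k(z_k)^{1/2}$, $\dot Y_k=\widetilde\mu_k(z_k)$, where $\widetilde W_k\to W$ and $\widetilde\mu_k\to\mu$ in $C^1_\loc$.

An end $z_0$ that is reached in finite time is either a simple zero of $W$, or an end of $I_\infty$ with $W(z_0)>0$. In both cases, for large $k$, a ray entering the $\eps$-neighbourhood of $z_0$ turns once and leaves it after a time $O(\sqrt\eps)$. Hence $(z_k,Y_k)\to(z,Y)$ uniformly on $[0,T]$, and in $C^1$ on each compact interval that contains no turning time of $z$. On such an interval, a change of variables shows that $\alpha_{p,k}(z_k)\to\alpha_p(z)$ and $\beta_{p,k}(Y_k)\to\beta_p(Y)$ weak-$*$, and that one of them converges in $L^1$. Thus the integrals of the products converge. There are only finitely many turning times in $[0,T]$, so the lemma follows.
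\end{proof}

Finally, we record a trivial \emph{selection principle}. If $P,M\ge0$ are integrable, $\int M>0$ and $\int P\le C\int M$, then there is a point at which $M>0$ and $P\le CM$. A quantity whose integral is at most $\eps_k\int M$, with $\eps_k\to0$, may be included in $P$ with the factor $\eps_k^{-1}$. It is then $o(M)$ at the selected point.

\section{Exponential stability when (GC) holds}

\begin{theorem}\label{th-suff}
Let $V\in C^{1,1}([-1,1])$ be positive and let $a\ge0$ be of product type. If \eqref{GC} holds, then $e^{tA}$ is exponentially stable.
\end{theorem}

Assume \eqref{G} and \eqref{GC}, and suppose that \eqref{freq} fails along a sequence $(\omega_k,u_k)$ with $\|u_k\|=1$. Put $e_n(y)=\sqrt{2/\pi}\sin ny$. If $\omega_k$ were bounded, $u_k$ would converge to an eigenfunction of $\mathbb L$ that vanishes on $\G$. An eigenfunction is a trigonometric polynomial in $y$, so its coefficients would vanish a.e.\ on $E_1$. As they solve second order ordinary differential equations, they would vanish identically. Hence $h=1/\omega_k\to0$, and
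\begin{equation}\label{quasi}
h^2u_{xx}+h^2Vu_{yy}+u=hf,\qquad\|u\|=1,\qquad\|f\|+\|u\|_{L^2(\G)}\to0 .
\end{equation}
From now on $u_n(x)$ and $f_n(x)$ denote Fourier coefficients with respect to $e_n$, so that $h^2u_n''+Q_{hn}u_n=hf_n$. If $h^2n^2\min V\ge2$, then $\|u_n\|\le h\|f_n\|$. We discard these modes and renormalize. Thus $hn$ is bounded, and so are $\|hu_x\|$ and $\|hu_y\|$.

We also need the expansion in $x$. Let $\psi_j$ be the real Dirichlet eigenfunctions of
$$
h^2\psi_j''+\psi_j=h\lambda_jV\psi_j,
$$
orthonormal in $L^2(I,V\,dx)$ and labelled so that $\dots<\lambda_{-1}<-1\le\lambda_0<\lambda_1<\cdots$. Writing $u=\sum_j\psi_j(x)w_j(y)=\sum_{j,n}c_{jn}\psi_je_n$, we have
\begin{equation}\label{cjn}
\sum_{j,n}(\lambda_j-hn^2)^2|c_{jn}|^2=\int_\Omega V^{-1}|f|^2\to0 .
\end{equation}
We reach a contradiction through six lemmas.

\begin{lemma}\label{equi}
Let $\Lambda=-h\partial_y^2$ with Dirichlet conditions, and let $u(s)=e^{is\Lambda}u$. The functions $s\mapsto\|u(s)\|^2_{L^2(\G)}$ are equicontinuous.
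\end{lemma}

\begin{proof}
Write $u=u^\flat+u^\sharp$, where $u^\flat$ contains the modes with $h^2n^2\max V\le1/2$. For these modes $Q_{hn}\ge1/2$. Gronwall's inequality for $|hu_n'|^2+Q_{hn}|u_n|^2$ gives $\sup|u_n|^2\le C(\|hu_n'\|^2+\|u_n\|^2+\|f_n\|^2)$. For the other modes the numbers $hn^2$ are uniformly separated. Summing over those modes only, we have
$$
\Big(\sum_n|c_{jn}|\Big)^2\le C\sum_n\big(1+(\lambda_j-hn^2)^2\big)|c_{jn}|^2 .
$$
Therefore, uniformly in $s$,
\begin{equation}\label{trace}
\sup_x\|u^\flat(s)(x,\cdot)\|_{L^2(0,\pi)}+\sup_y\|u^\sharp(s)(\cdot,y)\|_{L^2(I)}\le C .
\end{equation}
Let $E\times F$ be one of the sets in \eqref{G}, and let $\alpha\in C_c^\infty(I)$, $\beta\in C_c^\infty(0,\pi)$. By \eqref{trace}, $\|u(s)\|^2_{L^2(E\times F)}$ differs from
\begin{equation}\label{two}
\int_\Omega\chi_E\,\beta\,u^\sharp(s)\overline{u(s)}+\int_\Omega\alpha V\chi_F\,u^\flat(s)\overline{u(s)}
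\end{equation}
by at most $C\|\chi_F-\beta\|+C\|\chi_E-\alpha V\|$, which can be made arbitrarily small. Integrating by parts in $y$, the $s$-derivative of the first integral is $ih\int\chi_E\beta'(u_y^\sharp\bar u-u^\sharp\bar u_y)$. For the second we use $V\Lambda u=hu_{xx}+h^{-1}u-f$, which holds mode by mode, and integrate by parts in $x$. Its derivative is $-ih\int\alpha'\chi_F(u_x^\flat\bar u-u^\flat\bar u_x)+o(1)$. So \eqref{two} is Lipschitz in $s$, uniformly along the sequence.
\end{proof}

The next two lemmas exclude concentration near horizontal and vertical rays at the scale $\sqrt h$.

\begin{lemma}\label{horiz}
For each fixed $K$, $\sum_{hn^2\le K}\|u_n\|^2\to0$.
\end{lemma}

\begin{proof}
First, $F=\bigcup_pF_p$ has full measure. Indeed, along a ray, $y(t)-y_0$ is independent of $y_0$ and is $O(\theta)$ on $[0,T]$. Integrate $c_0\le\int_0^T\chi_F(y(t))\,dt$ over $y_0\in(0,\pi)\setminus F$ and let $\theta\to0$. By continuity of translations in $L^1$, the right side tends to $0$.

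Let $\tau(x)=\frac12\int_{-1}^xV$. For a solution of $h^2\psi''+\psi=h\lambda V\psi$ with $\psi(-1)=0$, write $\psi=R\sin\vartheta$ and $h\psi'=R\cos\vartheta$, with $\vartheta(-1)=0$. Then
$$
\vartheta'=h^{-1}-\lambda V\sin^2\vartheta,\qquad R'/R=\lambda V\sin\vartheta\cos\vartheta .
$$
For bounded $\lambda$, integration by parts gives $\vartheta=(x+1)/h-\lambda\tau+O(h)$ and $R=R(-1)(1+O(h))$. The number $\vartheta(1)$ decreases strictly in $\lambda$, and the eigenvalues are given by $\vartheta(1)\in\pi\mathbb Z$. Thus, for some $\lambda_*$ and each fixed $j\ge0$,
\begin{equation}\label{prufer}
\lambda_j\to\lambda_*+\frac{\pi j}{\tau(1)},\qquad\psi_j=\tau(1)^{-1/2}\sin\Big(\frac{x+1}h-\lambda_j\tau\Big)+o(1)\quad\text{uniformly}.
\end{equation}

Suppose the lemma fails. By \eqref{cjn} and \eqref{prufer}, $\sum_{j<0}\|w_j\|^2\to0$, and $\|w_{j_0}\|_{L^2(F_p)}\ge c$ for some fixed $j_0\ge0$ and $p$. Select $y\in F_p$ so that the numbers $b_j=w_j(y)/w_{j_0}(y)$ and the function $U=\sum_{j\ge0}b_j\psi_j$ satisfy
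$$
\sum_{j\ge0}|b_j|^2\le C,\qquad\|U\|_{L^2(E_p)}\to0 .
$$
Let $b_j\to b_j^\infty$. For $\varphi\in C_c^\infty(I)$, the function $(h\partial_x^2+h^{-1})(e^{i(x+1)/h}\varphi)$ is bounded, and so $\sum_j\lambda_j^2|\int V\psi_je^{i(x+1)/h}\varphi|^2\le C$. Hence the weak limit of $e^{i(x+1)/h}U$ can be computed term by term. By \eqref{prufer}, it is a nonzero multiple of
$$
e^{i\lambda_*\tau(x)}\sum_{j\ge0}b_j^\infty e^{ij\pi\tau(x)/\tau(1)} .
$$
This function vanishes a.e.\ on $E_p$. By the theorem of F.\ and M.\ Riesz (\cite{Koo}), a function in the Hardy space $H^2$ of the disc whose boundary values vanish on a set of positive measure is zero. This contradicts $b_{j_0}^\infty=1$.
\end{proof}

Introduce the local scale
$$
R_\theta(x)=\big(h+|Q_\theta(x)|+Q_\theta'(x)^2\big)^{1/2}.
$$
For bounded $\theta$ we have $|R_\theta'|\le C$, because $V''$ is bounded.

\begin{lemma}\label{vert}
For each fixed $K$, $\sum_n\int_{\{R_{hn}^2\le Kh\}}|u_n|^2\,dx\to0$.
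\end{lemma}

\begin{proof}
Suppose the sum is at least $c$. For $x_*\in I$, let $M(x_*)$ be its part coming from $|x-x_*|\le\sqrt h$. With $\eps_k\to0$ slowly, let
$$
P(x_*)=\int_\Omega e^{-|x-x_*|/\sqrt h}\big(|u|^2+\eps_k^{-1}|f|^2+\eps_k^{-1}\chi_\G|u|^2\big).
$$
Select $x_k$ with $M(x_k)>0$ and $P(x_k)\le CM(x_k)$. If $n$ contributes to $M(x_k)$, then $R_{hn}(x_k)^2\le Ch$. There are boundedly many such $n$, so one of them, $n_k$, contributes a fixed fraction.

Use the frame $(x_k,0,\sqrt h,hn_k)$. Put $v_{m,k}(z)=\kappa_ku_{n_k+m}(x_k+\sqrt hz)$, understood as zero where it is undefined, and choose $\kappa_k$ so that $\int_{-1}^1|v_{0,k}|^2=1$. Then $\sum_m\int e^{-|z|}|v_{m,k}|^2\le C$. By the equation, each $v_{m,k}$ converges locally uniformly to a function $v_m$ that vanishes outside $I_\infty$ and satisfies
\begin{equation}\label{vm}
v_m''+(W-\gamma m)v_m=0\quad\text{in }I_\infty,\qquad\gamma=2\lim hn_kV(x_k)>0 .
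\end{equation}
Moreover $v_0\ne0$. Let $v(z,y)=\sum_{m\in\mathbb Z}v_m(z)e^{imy}$.

For $\varphi\in L^2(0,\pi)$ vanishing outside $F_p$, the sequence $(\int_0^\pi e_{n_k+m}e^{-in_ky}\varphi)_{m>-n_k}$ converges in $\ell^2(\mathbb Z)$ to $(i\sqrt{2\pi})^{-1}(\int_0^\pi e^{imy}\varphi)_m$. Therefore
$$
\kappa_k\int_0^\pi u(x_k+\sqrt hz,y)e^{-in_ky}\varphi\,dy\to\frac1{i\sqrt{2\pi}}\int_0^\pi v(z,y)\varphi\,dy\quad\text{strongly in }L^2_\loc(\R).
$$
The left side, multiplied by $\alpha_{p,k}$, tends to $0$. So $v=0$ a.e.\ on $\{\alpha_p>0\}\times F_p$. Some $\alpha_p$ is nonzero. To see this, apply Lemma \ref{limray} to the frame with $\theta_k=h(n_k-m)$, where $m$ is fixed and large. This leaves the $\alpha_p$ unchanged and replaces $W$ by $W+\gamma m$, which is positive somewhere in $I_\infty$.

Since $|W|\le C(1+z^2)$, we have $W\le\gamma m/2$ on $|z|\le2c\sqrt m$ for large $m$. There the $C^1$ function $g=|v_m|^2$ satisfies $g''\ge\gamma mg$, so
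$$
g(z+s)+g(z-s)\ge2g(z)\cosh(\sqrt{\gamma m}\,s),\qquad|z|,\,|s|\le c\sqrt m .
$$
Integrate over $c\sqrt m-1\le s\le c\sqrt m$ and use $\int e^{-|z|}g\le C$. We obtain $|v_m(z)|\le Ce^{-c'm}$ for $m\ge0$, locally uniformly in $z$. Thus for a.e.\ $z$ the series $\sum v_m(z)\zeta^m$ is the sum of an $H^2$ function of $1/\zeta$ and a function holomorphic in $|\zeta|<e^{c'}$. Its nontangential limit at $e^{iy}$, from the annulus $1<|\zeta|<e^{c'}$, is $v(z,y)$ for a.e.\ $y$. By the Luzin--Privalov theorem (\cite{Koo}), a holomorphic function with nontangential limit zero on a boundary set of positive measure is zero. Hence $v_0=0$ a.e.\ on $\{\alpha_p>0\}$. This contradicts \eqref{vm} and $v_0\neq0$.
\end{proof}

We now localize and rescale the quasimode.

\begin{lemma}\label{blow}
There are a frame, numbers $\hbar\to0$, a component $D$ of $\{|W|+|W'|>0\}$, and functions $v(z,Y)$ with the following properties. Each $v$ is a trigonometric polynomial in $Y$ with coefficients in $H^2(I_k)\cap H_0^1(I_k)$, extended by zero, and
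\begin{equation}\label{veq}
\hbar^2v_{zz}+W_kv=\hbar\Gamma,\qquad\Gamma=-2i\mu_kv_Y+g\qquad\text{in }I_k\times\R .
\end{equation}
In $L^2_\loc(D\times\R)$,
\begin{equation}\label{vb}
v=O(1),\qquad v_Y=O(\hbar^{-1/4}),\qquad g=o(1),\qquad\alpha_{p,k}\widetilde\beta_{p,k}v=o(1),
\end{equation}
where $\widetilde\beta_{p,k}(Y)$ are characteristic functions with $\widetilde\beta_{p,k}-\beta_{p,k}\to0$ in $L^1_\loc$. The norm of $v$ on some fixed compact subset of $D\times\R$ is at least $1$.
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $K=K_k\to\infty$ so slowly that the sums in Lemmas \ref{horiz} and \ref{vert} still tend to $0$, and put $N=K^{1/4}$. Let $\Pi_\lambda$ be the projection on the modes with $\lambda\le hn^2\le\lambda+N$. The Fourier transform of the Fej\'er kernel gives
$$
\frac1N\int_\R\|\Pi_\lambda u\|^2_{L^2(\G)}\,d\lambda=\int_\R\frac{1-\cos Ns}{\pi Ns^2}\,\|u(s)\|^2_{L^2(\G)}\,ds .
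$$
This tends to $0$ by Lemma \ref{equi}. The same average over $\lambda$ leaves $\|u\|^2$, $\|f\|^2$ and the two sums unchanged. Select $\lambda$ and replace $u$ by $\Pi_\lambda u/\|\Pi_\lambda u\|$. Then \eqref{quasi} still holds, the two sums still tend to $0$, and the numbers $hn^2$ lie in an interval of length $N$.

Let $n_k$ be the smallest index present, $\theta_k=hn_k$ and $R=R_{\theta_k}$. Some index has $hn^2>K$, so $hn_k^2\ge K/2$. Every index $n=n_k+m$ satisfies $2\theta_km+hm^2\le N$, whence
\begin{equation}\label{m}
0\le\theta_km\le N,\qquad hm^2\le N^2/K,\qquad m/n_k\le N/K .
\end{equation}
Also $|R_{hn}^2-R^2|\le ChN$. So the mass of $u$ in $\{R^2\le Kh/2\}$ tends to $0$.

{\bf Step 2.} Put $w=\sqrt{2/\pi}\sum_mu_{n_k+m}(x)e^{imy}$, and extend $u$ to all $y$ by its sine series. By \eqref{m}, in $L^2(I\times(0,2\pi))$,
$$
h^2w_{xx}+Q_{\theta_k}w=h(-2i\theta_kVw_y+g),\qquad g=o(1),\qquad\theta_kw_y=O(N),
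$$
$$
e^{in_ky}w=n_k^{-1}u_y+iu+o(1),\qquad n_k^{-2}u_{yy}+u=o(1).
$$
Divide the $y$-axis into cells of length $2\pi/n_k$. Let $\widetilde F_p$ be the part of $F_p$ lying in cells where $F_p$ has density at least $\eps_k$. For $x\in E_p$, apply Lemma \ref{cell} to $u(x,\cdot)$ on these cells, with $q=n_k^2$. If $\eps_k\to0$ slowly enough, we get $\chi_{E_p\times\widetilde F_p}w=o(1)$. In the variable $Y$ the cells have length $2\pi/(hn_k^2)\to0$. So the rescaled characteristic functions $\widetilde\beta_{p,k}$ of $\widetilde F_p$ are as required.

{\bf Step 3.} Let $\sigma(x)=\int_0^xR^{-1}$. With $\eps_k'\to0$ slowly, define for $(s,y_*)\in\R\times(0,2\pi)$
\begin{align*}
M&=\iint_{\{|\sigma(x)-s|\le1,\ |y-y_*|\le\theta_k,\ R^2>Kh/2\}}|w|^2,\\
P&=\iint_{I\times\R}e^{-|\sigma(x)-s|-|y-y_*|/\theta_k}\Big(|w|^2+\frac{|\theta_kw_y|^2}{N^2}+\frac{|g|^2+\sum_p\chi_{E_p\times\widetilde F_p}|w|^2}{\eps_k'}\Big).
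\end{align*}
Both have integrals comparable to $\theta_k$. Select $(s,y_k)$ with $M>0$ and $P\le CM$. Choose $x_k\in I$ with $|\sigma(x_k)-s|\le1$ and $r_k^2:=R(x_k)^2>Kh/2$. This defines a frame. Let $\hbar=h/r_k^2\le2/K$, so that $N\le C\hbar^{-1/4}$. Let $v$ be $w$ in the variables $(z,Y)$, normalized to have norm $1$ on the box $\{|\sigma-s|\le1,\ |Y|\le1\}$, and rescale $g$ in the same way. Then \eqref{veq} holds.

We have $R^2/r_k^2=\hbar+|W_k|+W_k'^2\to|W|+W'^2$, and this equals $1$ at $z=0$. Let $D$ be the component containing $0$. On compact subsets of $D$ the function $\sigma-s$ stays bounded, so $P\le CM$ gives \eqref{vb}. Finally $|d\log R/d\sigma|=|R'|\le C$, so $R\asymp r_k$ on the box. Hence the boxes stay in a compact subset of $D\times\R$.
\end{proof}

By \eqref{vb}, $\hbar\Gamma=O(\hbar^{3/4})$. Multiplying \eqref{veq} by $\bar v$ and a cut-off shows that $\hbar v_z$ is bounded in $L^2_\loc(D\times\R)$, and that $|\hbar v_z|^2-W_k|v|^2\to0$ in distributions. Set
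$$
\rho_k=|v|^2,\qquad\mathcal J_k=\Im(\hbar v_z\bar v),\qquad\mathcal E_k=|\hbar v_z|^2+W_k|v|^2-2\mu_k\Im(\hbar v_Y\bar v).
$$
The last term of $\mathcal E_k$ is $O(\hbar^{3/4})$ in $L^1_\loc$. Thus there are Radon measures $\rho\ne0$ and $\mathcal J$ on $D\times\R$ such that
\begin{equation}\label{meas}
\rho_k\rightharpoonup\rho,\quad\mathcal J_k\rightharpoonup\mathcal J,\quad|\hbar v_z|^2\rightharpoonup W\rho,\quad\mathcal E_k\rightharpoonup2W\rho .
\end{equation}
In particular, $\rho$ is carried by $\{z\in\overline{I_\infty}:W\ge0\}\times\R$, and $|\mathcal J|\le\sqrt W\rho$ by the Cauchy--Schwarz inequality. From \eqref{veq} and the identity $2\Im(\hbar v_Y\bar v_z)=\partial_z\Im(\hbar v_Y\bar v)-\partial_Y\mathcal J_k$ we get, in $I_k\times\R$,
\begin{align}
\partial_z\mathcal J_k+\mu_k\partial_Y\rho_k&=\Im(g\bar v),\label{c1}\\
\partial_z\mathcal E_k+2\mu_k\partial_Y\mathcal J_k-W_k'\rho_k&=2\Re(g\,\hbar\bar v_z)-2\mu_k'\Im(\hbar v_Y\bar v).\label{c2}
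\end{align}
The right sides tend to $0$ in $L^1_\loc(D\times\R)$. At the ends of $I_k$ we have $\mathcal J_k=0$ and $\mathcal E_k=|\hbar v_z|^2\ge0$. So \eqref{c1} holds across these ends. Two consequences will be used repeatedly.
\begin{itemize}
\item[(A)] For $\varphi\in C_c^\infty(D)$, the functions $Y\mapsto\int\varphi\rho_k\,dz$ have locally uniformly bounded variation. They are therefore locally uniformly bounded and converge in $L^1_\loc(\R)$.
\item[(B)] For $\varphi\in C_c^\infty(\R)$, the same holds on $D$ for the functions $z\mapsto\int\varphi\,\mathcal E_k\,dY$.
\end{itemize}

\begin{lemma}\label{lines}
For every $z_0\in D$, $\rho(\{z_0\}\times\R)=0$.
\end{lemma}

\begin{proof}
If $W(z_0)\ne0$, use (B) and \eqref{meas}. Otherwise we may assume, by symmetry, that $W(z_0)=0<W'(z_0)$ and $z_0\in\overline{I_\infty}$. Let $0\le\varphi\in C_c^\infty(\R)$.

{\bf (i)} Suppose $z_0$ is not the right end of $I_\infty$. Let $\chi_\eps(z)=\chi((z-z_0)/\eps)$, where $\chi\ge0$ is a cut-off equal to $1$ near $0$. Integrate \eqref{c2} against $\chi_\eps(z)\varphi(Y)$. A boundary term can come only from the left end of $I_k$, and it is nonpositive. In the limit,
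$$
\int\chi_\eps\varphi W'\,d\rho\le2\int|\chi_\eps'|\varphi W\,d\rho+2\int\mu\chi_\eps|\varphi'|\sqrt W\,d\rho .
$$
The right side tends to $0$ with $\eps$, by dominated convergence.

{\bf (ii)} Suppose $z_0$ is the limit of the right ends $b_k$ of $I_k$. This is the case of gliding rays. We have $Q_{\theta_k}(1)=r_k^2W_k(b_k)\to0$ and $-\theta_k^2V'(1)/r_k\to W'(z_0)$. So $V'(1)<0$, and $\theta_k$ and $r_k$ have positive limits.

For a.e.\ small $\ell$, the inequality in \eqref{GC} holds for a ray that oscillates between $1-\ell$ and $1$. This ray crosses the interval $O(\ell^{-1/2})$ times during $[0,T]$. On each crossing it spends at most $C|E_p\cap(1-\ell,1)|^{1/2}$ in $E_p$. Consequently
\begin{equation}\label{dens}
\max_p|E_p\cap(1-\ell,1)|\ge c\ell\qquad\text{for all small }\ell .
\end{equation}

Fix $z_1<z_0$ with $W'>0$ on $[z_1,z_0]$. For $z\ge z_1$, $\rho$ is carried by $\{z=z_0\}$. By \eqref{meas}, $\mathcal J_k$ and $\mathcal E_k$ tend to $0$ there in $L^1_\loc$. Then \eqref{c1} shows that $\rho=\varkappa\,\delta_{z_0}\otimes dY$ there, for a constant $\varkappa$. We must prove $\varkappa=0$.

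If $W_k(b_k)\le-\hbar^{2/3}$, multiply \eqref{veq} by $\chi(z)^2\bar v$, where $\chi$ is a cut-off near $z_0$. This gives $\hbar^{2/3}\iint\chi^2|v|^2=O(\hbar^{3/4})$ locally in $Y$, so $\varkappa=0$.

Otherwise put $\ell_k=\max(W_k(b_k),\hbar^{2/3})\to0$. Let $L=(b_k-c\ell_k,b_k)$, with $c$ so small that $|W_k-W_k(b_k)|\le\ell_k/2$ on $L$. By \eqref{dens}, for some fixed $p$ the mean of $\alpha_{p,k}$ on $L$ is at least $c_1>0$. Define
$$
\Phi(z)=\int_{z_1}^z\!\int\varphi W_k'\rho_k\,dY\,dz',\qquad\mathsf e(z)=\int\varphi\,\mathcal E_k\,dY .
$$
By \eqref{c2}, $\mathsf e'-\Phi'\to0$ in $L^1(z_1,b_k)$. Both $\mathsf e$ and $\Phi$ tend to $0$ in $L^1$ near $z_1$. Hence $\mathsf e-\Phi\to0$ uniformly on $[z_1,b_k]$. We claim that
\begin{equation}\label{glide}
\Phi(b_k)\le C\iint_{L\times\R}\alpha_{p,k}\varphi\rho_k+o(1),\qquad C\text{ independent of }\varphi .
\end{equation}

If $\ell_k=\hbar^{2/3}$, Lemma \ref{cell} on $L$ gives $|\hbar v_z(b_k,Y)|^2\le C\int_L(\alpha_{p,k}|v|^2+\hbar^{2/3}|\Gamma|^2)\,dz$. Since $\mathsf e(b_k)=\int\varphi|\hbar v_z(b_k,Y)|^2dY$, this proves \eqref{glide}.

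If $\ell_k>\hbar^{2/3}$, then $\ell_k/2\le W_k\le\ell_k$ on $L$. The function $\mathsf e_0=\int\varphi(|\hbar v_z|^2+W_k|v|^2)\,dY$ satisfies $\Phi'\le C\mathsf e_0/\ell_k$ on $L$. Also $\|\mathsf e_0-\Phi\|_{L^1(L)}=o(\ell_k)$, because $\hbar^{3/4}=o(\ell_k)$. Gronwall's inequality gives $\Phi(b_k)\le C\inf_L\Phi+o(1)$. Divide $L$ into equal cells of length comparable to $\hbar\ell_k^{-1/2}$. Let $L'$ be the union of those on which $\alpha_{p,k}$ has mean at least $c_1/2$. Then $|L'|\ge c_1|L|/2$, and Lemma \ref{cell} yields
$$
\Phi(b_k)\le\frac C{\ell_k}\int_{L'}\mathsf e_0+o(1)\le C\iint_{L\times\R}\varphi\Big(\alpha_{p,k}|v|^2+\frac{\hbar^2}{\ell_k^2}|\Gamma|^2\Big)+o(1).
$$
As $\hbar^2\ell_k^{-2}\le\hbar^{2/3}$, we again obtain \eqref{glide}.

Since $\lim\theta_k>0$, we have $\widetilde\beta_{p,k}\to\beta_p\ne0$ in $L^1_\loc$. Fix a bounded open interval $J$ with $\int_J\beta_p>0$, and take $\varphi$ supported in $J$. Then \eqref{glide}, \eqref{vb} and (A) give $\varkappa\int\varphi\le C\|\varphi-\beta_p\|_{L^1(J)}$. Letting $\varphi\to\beta_p$ in $L^1(J)$ proves $\varkappa=0$.
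\end{proof}

\begin{lemma}\label{open}
If $Z\subset D$ is a component of $\{W>0\}\cap I_\infty$, then $\rho(Z\times\R)=0$.
\end{lemma}

\begin{proof}
{\bf Step 1.} In $Z\times\R$, the limits of \eqref{c1} and \eqref{c2} are
$$
\partial_z\mathcal J+\mu\partial_Y\rho=0,\qquad\sqrt W\partial_z(\sqrt W\rho)+\mu\partial_Y\mathcal J=0 .
$$
So the nonnegative measures $\nu^\pm=\sqrt W\rho\pm\mathcal J$ satisfy $(\pm\sqrt W\partial_z+\mu\partial_Y)\nu^\pm=0$. Hence $\nu^\pm=dz\,\nu_z^\pm(dY)$, where $\nu_z^\pm$ is the translate of a fixed measure by $\pm\int^z\mu/\sqrt W$.

Let $z_0$ be an end of $Z$ that is reached in finite time. Then $z_0\in D$, and the limits $\nu_{z_0}^\pm$ exist. For $\varphi\in C_c^\infty(\R)$, by \eqref{c1} and Lemma \ref{lines}, the $z$-derivative of $\int\varphi\,\mathcal J\,dY$ is a measure without atoms. So this function is continuous. It vanishes near $z_0$ on the side opposite to $Z$, and therefore $\nu_{z_0}^+=\nu_{z_0}^-$. It follows that the pair $\nu^\pm/(2\sqrt W)$ is a measure on $Z\times\R\times\{\pm\}$ that is invariant under the flow of limit rays. Its projection on $Z\times\R$ is $\rho$. Integrating Lemma \ref{limray} against it gives
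\begin{equation}\label{ton}
c_0\,\rho(Z\times\R)\le T\sum_p\int_{Z\times\R}\alpha_p\beta_p\,d\rho .
\end{equation}
These integrals are well defined because, by (A) and (B), the restrictions of $\rho$ to compact subsets of $Z\times\R$ have marginals with bounded densities.

{\bf Step 2.} We show that $\int\alpha_p\beta_p\,d\rho=0$ over each open rectangle $J_1\times J_2\Subset Z\times\R$. All integrals below are over this rectangle.

Suppose $\lim r_k>0$, and let $\varphi\in C_c^\infty(J_1)$ with $0\le\varphi\le1$. By (B), $\int_{J_2}\rho_k\,dY$ is bounded on $J_1$, up to a term that tends to $0$ in $L^1(J_1)$. With \eqref{vb} this gives
$$
\iint\varphi\widetilde\beta_{p,k}\rho_k\le C\|\varphi-\alpha_p\|_{L^1(J_1)}+o(1).
$$
By (A), the left side tends to $\int\varphi\beta_p\,d\rho$. Now let $\varphi\to\alpha_p$ in $L^1(J_1)$.

Suppose $\lim\theta_k>0$, and let $\varphi\in C_c^\infty(J_2)$ with $0\le\varphi\le1$. By (A) and \eqref{vb},
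$$
\iint\alpha_{p,k}\varphi\rho_k\le C\|\varphi-\beta_p\|_{L^1(J_2)}+o(1).
$$
Divide $J_1$ into equal cells of length comparable to $\hbar$. Let $\widetilde\alpha_k$ be the characteristic function of the union of the cells on which $\alpha_{p,k}$ has mean at least $\eps$. By Lemma \ref{cell},
$$
\iint\widetilde\alpha_k\varphi\,\mathcal E_k\le C_\eps\|\varphi-\beta_p\|_{L^1(J_2)}+o(1).
$$
A weak-$*$ limit $\widetilde\alpha$ of $\widetilde\alpha_k$ satisfies $\widetilde\alpha\ge(\alpha_p-\eps)_+$. By (B), the left side tends to $2\int\widetilde\alpha\varphi W\,d\rho$. Let $\varphi\to\beta_p$ and then $\eps\to0$.

In both cases the right side of \eqref{ton} vanishes.
\end{proof}

The zeros of $W$ in $D$ are isolated, and a component of $\{W>0\}\cap I_\infty$ that meets $D$ lies in $D$. Lemmas \ref{lines} and \ref{open} therefore give $\rho=0$. This contradicts Lemma \ref{blow} and proves Theorem \ref{th-suff}.

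\section{Loss of exponential stability when (GC) fails}

The next theorem is the counterpart of the necessity result in \cite{BG}. We include a proof because of the boundary and the low regularity of $V$.

\begin{theorem}\label{th-nec}
Let $V\in C^{1,1}([-1,1])$ be positive and let $a\ge0$ be of product type. If $e^{tA}$ is exponentially stable, then \eqref{GC} holds.
\end{theorem}

\begin{proof}
Assume \eqref{G} and \eqref{freq}, and put $T=4\pi\sqrt{C_0}$. Extend $V$ and $\G$ to the torus $(\R/4\mathbb Z)\times(\R/2\pi\mathbb Z)$ by the reflections $x\mapsto2-x$ and $y\mapsto-y$. Fix a ray and unfold it. Then $\xi=\dot x$ is Lipschitz and $\dot\xi=-\frac12\theta^2V'(x)$. Moreover $\xi$ has finitely many zeros in $[0,T]$, and $\xi\ne0$ when $x=\pm1$.

{\bf Step 1.} Let $h=\theta/n$ with $n\to\infty$. Put $H=-\frac{h^2}2(\partial_x^2+V\partial_y^2)$ and $U(t)=e^{-itH/h}U_0$, where
$$
U_0=\kappa_h\,\chi\Big(\frac{x-x_0}{\sqrt h}\Big)e^{i\xi(0)x/h}\sum_{|m|\le\sqrt n}e^{i(n+m)(y-y_0)},\qquad\chi\in C_c^\infty(\R),\quad\|U_0\|=1 .
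$$
Then $\|(H-\frac12)U\|\to0$, and $-ih\partial_y=\theta+O(\sqrt h)$ on the modes present. Define
$$
d_1=\|(e^{i\pi(x-x(t))/2}-1)U\|,\quad d_2=\|(-ih\partial_x-\xi(t))U\|,\quad d_3=\|(e^{i(y-y(t))}-1)U\| .
$$
These functions of $t$ are uniformly bounded and tend to $0$ at $t=0$. For each of the three operators $B(t)$ appearing here, Duhamel's formula bounds the increase of $\|BU\|$ by the time integral of $\|(\dot B+\frac ih[H,B])U\|$. If $\varsigma(t)$ is the distance from $x(t)$ to $\{\pm1\}$, then $|V'(x)-V'(x(t))|\le C\operatorname{dist}(x,x(t))/\varsigma(t)$. Computing the commutators, we find for $\bar d_j=\limsup_{h\to0}d_j$ that
$$
\bar d_1(t)\le C\int_0^t\bar d_2,\qquad\bar d_2(t)\le C\int_0^t\min(1,\bar d_1/\varsigma),\qquad\bar d_3(t)\le C\int_0^t\bar d_1 .
$$
Suppose $\bar d_2=0$ on $[0,t_0]$, and let $S(t)=\sup_{[0,t]}\bar d_2$. For $t$ slightly larger than $t_0$ we have $\varsigma(t)\ge c(t-t_0)$ and $\bar d_1(t)\le C(t-t_0)S(t)$. So $S(t)\le C(t-t_0)S(t)$, which forces $S(t)=0$. Therefore $d_1,d_2,d_3\to0$ at every time, and $|U(t)|^2$ converges to the point mass at $(x(t),y(t))$.

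{\bf Step 2.} Let $b(x)$ be bounded and measurable with mean zero, and let $\widetilde b$ be a primitive. Then
$$
\frac d{dt}\int\widetilde b\,|U|^2=\int b\,\Im(hU_x\bar U)=\xi(t)\int b|U|^2+O(d_2).
$$
Integrate over an arbitrary time interval and use Step 1. Since $\xi\ne0$ a.e., we get $\int b|U(t)|^2\to b(x(t))$ weak-$*$ in $L^\infty(0,T)$. Adding a constant removes the condition on the mean. The same argument, with $\theta V(x(t))$ in place of $\xi(t)$, applies to functions of $y$. Now approximate $\chi_{E_p}$ and $\chi_{F_p}$ in $L^1$ by continuous functions $\alpha,\beta$ with values in $[0,1]$, and use $|\chi_{E_p}\chi_{F_p}-\alpha\beta|\le|\chi_{E_p}-\alpha|+|\chi_{F_p}-\beta|$. We obtain
\begin{equation}\label{obs}
\int_0^T\!\!\int_\G|U|^2\to\int_0^T\chi_\G(x(t),y(t))\,dt .
\end{equation}

{\bf Step 3.} The function $u=U(x,y)-U(2-x,y)-U(x,-y)+U(2-x,-y)$ takes values in $D(\mathbb L)$, solves $ihu_t=\frac{h^2}2\mathbb Lu$, and has norm $1$ in $L^2(\Omega)$. Let $\Psi=\sin(\pi t/T)u$ on $[0,T]$ and $\Psi=0$ elsewhere, and let $\widehat\Psi(\lambda)=\int e^{i\lambda t/h}\Psi\,dt$. Since $(ih\partial_t-\frac12)\Psi\to0$ in $L^2$, the frequencies $\lambda<\frac14$ carry a vanishing part of the norm. For $\lambda\ge\frac14$, apply \eqref{freq} to $\widehat\Psi(\lambda)$ with $\omega=\sqrt{2\lambda}/h$. Plancherel's theorem gives
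$$
\frac T2\le C_0\Big(\frac{4\pi^2}T+4\int_0^T\!\!\int_\G|U|^2\Big)+o(1).
$$
By \eqref{obs} and the choice of $T$, \eqref{GC} holds with $c_0=T/(16C_0)$.
\end{proof}

Theorems \ref{th-suff} and \ref{th-nec} together give our main result.

\begin{theorem}\label{th-main}
Let $V\in C^{1,1}([-1,1])$ be positive and let $a\ge0$ be of product type. Then $e^{tA}$ is exponentially stable if and only if \eqref{GC} holds.
\end{theorem}

For the operator of \cite{LLZ}, the criterion can be made explicit.

\begin{corollary}\label{cor}
Let $V=1+x^2$.
\begin{enumerate}
\item[{\rm (i)}] For $0\le a=a(x)\in L^\infty(I)$, the semigroup is exponentially stable if and only if
$\liminf_{r\to0}r^{-1}\int_{-r}^ra\,dx>0$.
\item[{\rm (ii)}] Let $F\subset(0,\pi)$ be measurable, let $0<\eta<1$, and let $a$ be the characteristic function of $\big((0,1)\times F\big)\cup\big((\eta,1)\times(0,\pi)\big)$. If $F$ has positive measure in both $(0,\pi/2)$ and $(\pi/2,\pi)$, the semigroup is exponentially stable for all small $\eta$. Otherwise it is exponentially stable for no $\eta$.
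\end{enumerate}
\end{corollary}

\begin{proof}
Write $\theta^{-2}=1+r^2$ and $r'=\min(r,1)$. A ray crosses $(-r',r')$ in time at most $\pi\sqrt2$, at speed at most $r'$. For $r<1$ it has the form $x=r\cos(\theta t+t_0)$.

(i) Each crossing contributes at least $\frac1{r'}\int_{-r'}^{r'}a$, so the density condition implies \eqref{GC}. If it fails, then $a(r\,\cdot)\to0$ in $L^1(I)$ along a sequence $r\to0$, which can be taken outside any given null set. As $a$ is bounded, $\int_0^Ta(r\cos(\theta t+t_0))\,dt\to0$ uniformly in $t_0$, for every $T$.

(ii) As $r\to0$, the pair $(x/r,y)$ approaches $(\cos(t+t_0),y_0+t)$ in $C^1$ on bounded time intervals, uniformly in $t_0,y_0$. So the time spent in the damped set during an interval of length $2\pi$ converges uniformly to the measure of the intersection of $F\cup(-F)$ with a half-circle of $\R/2\pi\mathbb Z$. Every half-circle occurs, and this measure depends continuously on it. If it vanishes for $\{\cos(y-y_1)>0\}$, then $\cos(y\pm y_1)\le0$ a.e.\ on $F$. This forces $F$ to lie, up to a null set, on one side of $\pi/2$; the converse is clear. Thus \eqref{GC} fails if $F$ lies on one side. Otherwise it holds for the rays with $r\le r_0$, for some $r_0\in(0,1)$. When $\eta\le r_0/2$, the other rays spend a time at least $r_0/2$ in $\{x>\eta\}$ on each crossing.
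\end{proof}

\begin{remark}
The condition in {\rm (i)} is a small-scale analogue of the density condition at infinity that Huang, Wang and Wang \cite{HWW} found for observability of Schr\"odinger equations with potentials $x^{2m}$. It holds for the characteristic functions of suitable nowhere dense sets of arbitrarily small measure.
\end{remark}

\section{Exact decay rates when $V=1+x^2$ and $a=a(x)$}

In this section $V=1+x^2$ and $0\le a\in L^\infty(I)$, with $a\not\equiv0$. For $n\ge1$, let $\phi_{j,n}$ $(j\ge0)$ be the real normalized Dirichlet eigenfunctions of $-\partial_x^2+n^2x^2$ on $I$, with increasing eigenvalues $\lambda_{j,n}$. They are alternately even and odd, and $n<\lambda_{0,n}\le Cn$ by the min-max principle. Put
$$
\omega_{j,n}=(n^2+\lambda_{j,n})^{1/2},\qquad m_{j,n}=\int_Ia\phi_{j,n}^2,\qquad m_n=\inf_jm_{j,n},
$$
and let $d$ be the distance from $0$ to the essential support of $a$. Constants may depend on $a$, but not on $j,n,t$.

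\begin{theorem}\label{th-rate}
Under these assumptions the following hold.
\begin{enumerate}
\item[{\rm (i)}] For all $t\ge0$,
$$
c\sup_{n\ge1}\frac{e^{-Cm_nt}}n\le\|e^{tA}A^{-1}\|\le C\sup_{n\ge1}\frac{e^{-cm_nt}}n .
$$
If $a(x)+a(-x)$ is comparable, on some interval $(0,x_2)\subset I$, to a nondecreasing function that is not identically zero there, then $m_n\asymp\sqrt n\int_Ia(x)e^{-nx^2}dx$.
\item[{\rm (ii)}] $\displaystyle\lim_{t\to\infty}\|e^{tA}A^{-1}\|\log t=d^2$.
\item[{\rm (iii)}] If $a$ is the characteristic function of $(\eta-\delta,\eta+\delta)\subset I$ and $d=|\eta|-\delta>0$, then
$$
\|e^{tA}A^{-1}\|^{-1}=d^{-2}\Big(\log t+\frac12\log\log t\Big)+O(1),\qquad t\to\infty .
$$
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first gives bounds that are uniform over all eigenfunctions. The exponent $d^2$ in it is twice an Agmon distance; see \cite{LL} for uniform Agmon-type lower bounds in general single wells.

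\begin{lemma}\label{eig}
\begin{enumerate}
\item[{\rm (i)}] $\omega_{j+1,n}-\omega_{j,n}\ge c$.
\item[{\rm (ii)}] For every $\eps>0$,
$$
c_\eps n^{-1/2}e^{-n(d+\eps)^2}\le m_n\le m_{0,n}\le C\sqrt n\int_Iae^{-nx^2}dx .
$$
Moreover $m_{j,n}\ge c$ if $\lambda_{j,n}\ge2n^2$.
\item[{\rm (iii)}] Given $0<x_1<x_2\le1$, there is $c>0$ such that $\int_s^{x_2}\phi_{j,n}^2\ge c\sqrt n\int_s^\infty e^{-nx^2}dx$ for $0\le s\le x_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the indices and put $\mathcal V=\phi'^2+(\lambda-n^2x^2)\phi^2$. This function is even, and $\mathcal V'=-2n^2x\phi^2$. The function $\mathcal V-n\phi^2$ has derivative $-2n\phi(\phi'+nx\phi)$. At $\pm1$ and at its critical points it equals $\phi'^2$ or $(\lambda-n)\phi^2$. So $\mathcal V\ge n\phi^2$, and $-2nx\mathcal V\le\mathcal V'\le0$ on $[0,1]$.

If $\lambda\ge2n^2$, then $|\mathcal V'|\le2\mathcal V$ and $\int_0^1\mathcal V\ge\lambda/4$, so $\mathcal V\ge c\omega^2$. If $\lambda\le2n^2$, splitting the integral at $\ell=\sqrt\lambda/(2n)$ gives
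$$
\frac12=\int_0^1\phi^2\le\Big(\frac{4\ell}{3\lambda}+\frac1{2n^2\ell}\Big)\mathcal V(0)\le\frac{C\,\mathcal V(0)}{\omega\sqrt\lambda}.
$$
In both cases,
\begin{equation}\label{V}
\mathcal V(x)\ge c\,\omega\sqrt\lambda\,e^{-nx^2},\qquad x\in I .
\end{equation}

(i) Mark two consecutive eigenfunctions by their parities, $e$ and $o$. We may assume $|\omega_e-\omega_o|\le1$. Then $\omega_e\asymp\omega_o$, and $\lambda_e\asymp\lambda_o$ because $\omega\le\sqrt2\,\lambda$. Green's formula on $(0,1)$ and \eqref{V} give
$$
\tfrac12|\omega_e^2-\omega_o^2|\ge|\phi_e(0)\phi_o'(0)|=\big(\mathcal V_e(0)\mathcal V_o(0)/\lambda_e\big)^{1/2}\ge c\,\omega_e .
$$

(ii) There is a set $E\subset J:=I\cap(-d-\eps,d+\eps)$ of positive measure on which $a\ge c_\eps$. Divide $J$ into equal cells of length comparable to $1/\omega$. The cells in which $E$ has density at least $|E|/4$ have total length at least $|E|/2$. Lemma \ref{cell} gives $m_{j,n}\ge c_\eps\omega^{-2}\inf_J\mathcal V$. Since $\sqrt\lambda/\omega\ge(1+n)^{-1/2}$, both lower bounds follow.

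For the upper bound, let $\phi=\phi_{0,n}>0$ and $g=e^{-nx^2/2}$. Then $(\phi'g-\phi g')'=(n-\lambda)\phi g<0$, so $\phi/g$ decreases on $(0,1)$. Also $\phi(0)^2\le2\|\phi\|\|\phi'\|\le C\sqrt n$. Hence $\phi^2\le C\sqrt ne^{-nx^2}$.

(iii) Let $\ell=\min(\sqrt\lambda/n,\,x_2-x_1)$, so that $\lambda\ell^2\ge c$ and $\lambda/\ell\le C\omega\sqrt\lambda$. Take $\chi\ge0$ supported in $(s,s+\ell)$ with $\int\chi=1$ and $\chi+\ell^2|\chi''|\le C/\ell$. The equation gives $\int\chi\mathcal V=\int(2(\lambda-n^2x^2)\chi+\chi''/2)\phi^2$. Therefore
$$
\mathcal V(s)\le\int\chi\mathcal V+2n^2(s+\ell)\int_s^{s+\ell}\phi^2\le C\,\frac\lambda\ell\,(1+s\sqrt n)\int_s^{x_2}\phi^2 .
$$
By \eqref{V}, the last integral is at least $ce^{-ns^2}/(1+s\sqrt n)$, which is comparable to $\sqrt n\int_s^\infty e^{-nx^2}dx$.
\end{proof}

Expanding in $e_n(y)$, we write $A$ as an orthogonal sum of operators $A_n=A_n^0-B$, where $B(u,v)=(0,av)$. The skew-adjoint operator $A_n^0$ has the eigenvalues $\pm i\omega_{j,n}$, with orthonormal eigenvectors $\Phi_j^\pm=2^{-1/2}(\phi_{j,n}/(\pm i\omega_{j,n}),\phi_{j,n})$. By Lemma \ref{eig}(i), these eigenvalues are uniformly separated.

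\begin{lemma}\label{block}
There are $T_0,m_*>0$ such that
\begin{align}
\|e^{tA}A^{-1}\|&\le\sup_{n\ge1}\frac{n+\|a\|_\infty}{n^2}\,e^{-cm_nt}&&\text{for }t\ge T_0,\label{up}\\
\|e^{tA}A^{-1}\|&\ge\frac{e^{-Cm_{j,n}t}}{\omega_{j,n}+C}&&\text{for }t\ge0,\text{ if }m_{j,n}\le m_* .\label{low}
\end{align}
\end{lemma}

\begin{proof}
Ingham's inequality \cite{Ing} states that $\int_0^{T_0}|\sum b_le^{i\tau_lt}|^2dt\ge c\sum|b_l|^2$ if the real numbers $\tau_l$ are $\gamma$-separated and $T_0>2\pi/\gamma$, with $c=c(\gamma,T_0)$. Apply it for each $x$, multiply by $a(x)$ and integrate. Then compare the damped and undamped flows by Duhamel's formula, as in \cite{Har}. This gives
$$
cm_n\|U\|^2\le\int_0^{T_0}\|B^{1/2}e^{tA_n^0}U\|^2dt\le C\int_0^{T_0}\|B^{1/2}e^{tA_n}U\|^2dt=\frac C2\big(\|U\|^2-\|e^{T_0A_n}U\|^2\big).
$$
So $\|e^{tA_n}\|\le e^{-cm_nt}$ for $t\ge T_0$. We have $A^{-1}(f,g)=(-\mathbb L^{-1}(g+af),f)$, and $\mathbb L\ge n^2$ on the $n$-th mode. Hence $\|A_n^{-1}\|\le(n+\|a\|_\infty)/n^2$, which proves \eqref{up}.

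Next let $\Phi=\Phi_j^+$, $\omega=\omega_{j,n}$ and $m=m_{j,n}$. Let $P$ be the orthogonal projection on $\Phi^\perp$, and let $A'$ be the restriction of $PA_n$ to $\Phi^\perp$. If $(i\omega-A')U=F$, then $\|B^{1/2}U\|^2\le\|F\|\|U\|$, and the separation of the eigenvalues gives $c\|U\|\le\|F\|+\|BU\|$. Thus $\|U\|\le C\|F\|$. As $A'$ has compact resolvent, $\|(\zeta-A')^{-1}\|\le C$ for $|\zeta-i\omega|\le c$. The vector $\Phi-(\zeta-A')^{-1}PB\Phi$ is an eigenvector of $A_n$ with eigenvalue $\zeta$ provided that
$$
\zeta-i\omega+\langle B\Phi,\Phi\rangle-\langle(\zeta-A')^{-1}PB\Phi,B\Phi\rangle=0 .
$$
The last two terms are $O(m)$. For small $m$, Rouch\'e's theorem gives a root with $|\zeta-i\omega|\le Cm$. Testing $e^{tA}A^{-1}$ on the eigenvector proves \eqref{low}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-rate}]
(i) The upper bound is \eqref{up} for $t\ge T_0$, and is trivial for $t\le T_0$. By Lemma \ref{eig}(ii), we may decrease $m_*$ so that $m_{j,n}\le m_*$ implies $\omega_{j,n}\le2n$. If $m_n\le m_*/2$, apply \eqref{low} with $j$ such that $m_{j,n}\le2m_n$. If $m_n>m_*/2$, use $\|e^{tA}U\|\ge e^{-\|a\|_\infty t}\|U\|$. This proves the lower bound.

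Now let $b$ be the nondecreasing function in the statement. Choose $x_1<x_2$ with $b(x_1)>0$, and put $b_1(x)=b(\min(x,x_1))$. Then $a(x)+a(-x)$ is at least $cb_1$ on $(0,x_2)$ and at most $Cb_1$ on $(0,1)$. The function $b_1$ is a positive superposition of the functions $\chi_{(s,\infty)}$ with $0\le s\le x_1$. So Lemma \ref{eig}(iii) gives $m_n\ge c\sqrt n\int_Iae^{-nx^2}$. The reverse bound is in Lemma \ref{eig}(ii).

(ii) If $t$ is large and $n\le(d+2\eps)^{-2}\log t$, then Lemma \ref{eig}(ii) shows that $m_nt$ exceeds a fixed positive power of $t$. By \eqref{up}, the upper limit is at most $(d+2\eps)^2$. If $d>0$, take $j=0$ and $n=\lceil d^{-2}(\log t+\log\log t)\rceil$ in \eqref{low}. Then $m_{0,n}t\to0$ and $\omega_{0,n}\le n+C$, so the lower limit is at least $d^2$.

(iii) By (i) with $x_2=|\eta|+\delta$ and Lemma \ref{eig}(ii), $m_n\asymp m_{0,n}\asymp n^{-1/2}e^{-nd^2}$. Put $n_*=d^{-2}(\log t+\frac12\log\log t)$. Then
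$$
m_nt\asymp(nn_*)^{-1/2}e^{(n_*-n)d^2}.
$$
Taking $j=0$ and $n=\lceil n_*\rceil$ in \eqref{low} gives $\|e^{tA}A^{-1}\|^{-1}\le(n_*+C)e^{C/n_*}\le n_*+C$. On the other hand, \eqref{up} gives
$$
\|e^{tA}A^{-1}\|^{-1}\ge\inf_{n\ge1}\,(n-C+c\,n\,m_nt).
$$
For $n\ge n_*$, the expression in parentheses is at least $n_*-C$. For $n=n_*-s$ with $s>0$, we have $n_*/n\le1+s$. The expression is then at least $n_*-s-C+c(1+s)^{-1/2}e^{sd^2}\ge n_*-C$.
\end{proof}

\begin{remark}
The alternative between exponential and logarithmic decay found in \cite{LLZ} for strips does not persist for general $a(x)$. For instance, if $a(x)+a(-x)\asymp x^\beta$ for small $x>0$, with $\beta>0$, then Theorem \ref{th-rate}{\rm(i)} gives $m_n\asymp n^{-\beta/2}$ and $\|e^{tA}A^{-1}\|\asymp t^{-2/\beta}$ for $t\ge1$.
\end{remark}

\end{document}
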